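# SAMPLE SIZES FOR TREE MODELS OF PROCESSES WITH A LARGE CONDITIONAL LIPSCHITZ CONSTANT: THE LIMITS OF SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pflug and Pichler proved that the smoothed empirical measure of $n$ sample paths converges in nested distance if the process has a regular density and Lipschitz conditional distributions. We determine how large the Lipschitz constant $\gamma$ may be. We consider a fixed number $T$ of stages with values in $[0,1]$, continuous densities between $1/2$ and $2$, and the worst-case nested distance of order one as $n,\gamma\to\infty$. Every nonanticipative smoothing operation chosen independently of the data needs $n\gg\gamma^{T(T-1)/2}$ paths to be consistent, and convolution attains this bound. A consistent estimator exists, however, if and only if $n\ge\gamma^{\lfloor T^2/4\rfloor-o(1)}$. For $n\ge\gamma^{\lfloor T^2/4\rfloor+\delta}$, with $\delta>0$ fixed, we find the minimax error up to constant factors and attain it by a scenario lattice. For $T\ge3$ this error is the reciprocal of an iterated logarithm throughout an interval of exponents.

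**Key words.** scenario trees, nested distance, kernel smoothing, minimax lower bounds

**AMS subject classifications.** 90C15, 62G05, 62C20

## 1. Introduction

A scenario tree built from data has to reproduce the way in which the underlying process reveals information. The empirical measure fails to do so. Pflug and Pichler [14] showed that convolution with a kernel repairs this defect. Their Theorem 4 establishes convergence in nested distance for processes with a continuous density, bounded above and below on a convex compact support, whose conditional distributions are Lipschitz in the history. Products of the Lipschitz constants enter the error bound [14, (35)], so that large constants have a strong effect even for few stages.

Later work made the convergence quantitative. Glanzer, Pflug, and Pichler [6] gave a deviation inequality. Backhoff et al. [3] replaced convolution by rounding to a grid and obtained the rate $n^{-1/(T+1)}$ for scalar stages (cf. [1] for unbounded processes). Hou [8] derived rates for Gaussian convolution, and Acciaio, Hou, and Pammer [2] obtained faster rates for smooth densities. Park, Moon, and Kim [11] found minimax rates for a single conditional distribution. In all these rates the regularity constants are fixed and absorbed in a prefactor. The amplification of errors across stages is tracked in [15], but for approximating a known process.

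In this paper we ask how many paths a given Lipschitz constant $\gamma$ requires, and whether smoothing uses them efficiently. Throughout, the stages take values in $[0,1]$, their number $T$ is fixed, and errors are worst-case expected nested distances of order one.

A change of size $\gamma^{-(T-t)}$ at stage $t$ can alter the future substantially. A smoothed path must keep its $t$th coordinate at this resolution for all later stages. We prove that every nonanticipative smoothing operation fixed before seeing the data therefore needs more than $\gamma^{T(T-1)/2}$ paths. This covers all convolutions with probability measures and all stagewise grids.

Fine detail may be forgotten, however, once it has had its effect. At stage $t$ it is enough to distinguish about $\gamma^{t(T-t)}$ histories, a number that peaks in the *middle* of the horizon. We prove that $\lfloor T^2/4\rfloor$ is the exact critical exponent. For large $T$, the best estimator thus needs roughly the square root of the number of paths that smoothing needs.

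Our main result gives the order of the minimax error for all exponents above the critical one. For $T=5$ and $n=\gamma^\alpha$, for instance, the error is of order $1/\log\log\log n$ if $6<\alpha\le7$, and of order $1/\log\log n$ if $7<\alpha\le8$. It decays like a power of $n$ if $\alpha>8$. Smoothing remains inconsistent up to $\alpha=10$.

Several tools are borrowed. Our test functions are a variant of the adapted functions of Hoover and Keisler [7]. Lower bounds by matching moments go back to Lepski, Nemirovski, and Spokoiny [9]. Estimation from fewer observations than cells is due to Valiant and Valiant [17], and our polynomial weights follow Wu and Yang [18]. Our lattice modifies the Markovian estimator of [3, section 6]: its states are coarsened histories, and the process need not be Markovian.

**Outline of the paper.** Section 2 introduces the setting and a family of processes that amplify small differences. Section 3 treats smoothing, and section 4 finds the threshold for arbitrary estimators. Section 5 presents the algorithm and the exact rate. Two auxiliary proofs are given in the appendix.

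## 2. Nested distributions and conditionally Lipschitz processes

### 2.1. The nested distance

The nested distance $\mathsf{dl}(P,\tilde P)$ is the infimum of $\mathbb E\|X-\tilde X\|$, where $\|x\|=\sum_t|x_t|$, over couplings under which the conditional law of either process given both pasts depends only on its own past [13].

We use its recursive description [12, 4]. Let $\mathcal M_T$ be a single point and let $\mathcal Z_t:=[0,1]\times\mathcal M_t$ carry the sum metric. Let $\mathcal M_{t-1}$ be the space of probability measures on $\mathcal Z_t$ with the Wasserstein distance of order one. These spaces are compact, with diameter at most $T$. We write $\mathsf d$ for all their metrics.

For a process with transition probabilities $P_t(\cdot|x_{1:t-1})$, define backward in time
$$z_t(x_{1:t}):=\big(x_t,\nu_t(x_{1:t})\big)\in\mathcal Z_t,$$
where $\nu_{t-1}(x_{1:t-1})\in\mathcal M_{t-1}$ is the image of $P_t(\cdot|x_{1:t-1})$ under $x_t\mapsto z_t(x_{1:t})$. Then $\mathsf{dl}(P,\tilde P)=\mathsf d(\nu_0,\tilde\nu_0)$. Composing optimal plans for the first $s$ stages gives
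$$\mathsf{dl}(P,\tilde P)\ge\inf\mathbb E\Big(\|X_{1:s}-\tilde X_{1:s}\|+\mathsf d\big(\nu_s(X_{1:s}),\tilde\nu_s(\tilde X_{1:s})\big)\Big),\tag{1}$$
with the infimum over all couplings. Finite trees are dense in $\mathcal M_0$.

**Definition 1.** The class $\mathcal L_\gamma$ consists of the laws on $[0,1]^T$ whose transition probabilities have versions satisfying
$$\mathsf d\big(P_{t+1}(\cdot|x),P_{t+1}(\cdot|x')\big)\le\gamma\|x-x'\|\qquad(x,x'\in[0,1]^t,\ 1\le t<T).$$
The subclass $\mathcal D_\gamma$ consists of those with a continuous density taking values in $[1/2,2]$.

Every law in $\mathcal D_\gamma$ meets the assumptions on the process in [14, Theorem 4]. Given independent paths $\xi^1,\dots,\xi^n$ with law $P$, the minimax error of a class $\mathcal P$ is
$$\mathcal R_n(\mathcal P):=\inf_{\hat\nu_0}\sup_{P\in\mathcal P}\mathbb E\,\mathsf d(\hat\nu_0,\nu_0).$$
The infimum is over all estimators with values in $\mathcal M_0$, and these may depend on $\gamma$. Allowing values outside $[0,1]$ would not help, since they can be projected without changing the filtration.

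**Convention in this paper.** The horizon $T\ge2$ is fixed, $\gamma\ge2$ is an integer, and
$$\Lambda_t:=\gamma^{T-t},\qquad N:=\max_t\Lambda_t^{\,t}=\gamma^{\lfloor T^2/4\rfloor}.$$
Limits refer to a sequence of pairs $(n,\gamma)$ in which both entries tend to infinity. Positive constants $c,C$ may depend on $T$, and on a test function $F$ or a number $\delta$ where these occur, but never on $n$, $\gamma$, or $P$. We fix a number $0<\kappa\le\min\{1/16,1/(2T)\}$, depending only on $T$ and small enough for section 5.2. Note that $1/2\le(1-\kappa)^T$ and $(1+\kappa)^T\le2$.

**Lemma 1.** *For $P\in\mathcal L_\gamma$, the maps $z_t$ and $\nu_t$ are Lipschitz with constant $3^{T-t}\Lambda_t$.*

*Proof.* If $z_{t+1}$ has constant $L\ge1$, then $\nu_t$ has constant $L+L\gamma$, and $z_t$ has constant $1+L+L\gamma\le3\gamma L$. The induction starts from $z_T(x)=x_T$. ∎

For an integer $b\ge1$, let $\mathcal A_t$ be the partition of $[0,1]^t$ into cubes of side $1/(b\Lambda_t)$, with $\mathcal A_0$ a single cell. Then
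$$|\mathcal A_t|=(b\Lambda_t)^t\le b^TN,\quad\text{and $z_t$ oscillates by at most $C/b$ on each cube.}\tag{2}$$

Upper bounds in sections 3 and 4 use the following test functions. Let $\mathcal F_T:=\{1\}$, and let $\mathcal F_t$ consist of all finite products of *factors*
$$U(\nu)=\int u^jF'(\nu')\,\nu(\mathrm du,\mathrm d\nu')\qquad(j\in\{0,1,\dots\},\ F'\in\mathcal F_{t+1}).\tag{3}$$

**Lemma 2.** *Every $F\in\mathcal F_t$ is a Lipschitz function from $\mathcal M_t$ to $[0,1]$. For each $\varepsilon>0$ there are $\eta>0$ and finitely many $F\in\mathcal F_0$ such that $\mathsf d(\nu,\nu')\le\varepsilon$ whenever $|F(\nu)-F(\nu')|\le\eta$ for all of them.*

The proof is in Appendix A.

### 2.2. Processes that amplify small differences

Put $w(u):=\cos2\pi u$ and
$$\Phi_{s,q}(P):=\mathbb E\big[\big(\mathbb E[w(X_T)\,|\,X_{1:s}]\big)^q\big].$$
For a general filtered process we condition on its filtration at stage $s$. Under a coupling admissible for $\mathsf{dl}$, the inner expectations may be conditioned on both pasts. Hence
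$$|\Phi_{s,q}(P)-\Phi_{s,q}(\tilde P)|\le2\pi q\;\mathsf{dl}(P,\tilde P).\tag{4}$$

Let $1\le s<T$, and let $f:[0,1]^s\to[-1,1]$ be Lipschitz with constant $2\pi\Lambda_s$. Define $P^{s,f}$ as follows. The vector $X_{1:s}$ is uniform. Given the past, $X_{s+1}$ has density $1+\kappa f(x_{1:s})\,w(\Lambda_{s+1}u)$. For $t>s$, the variable $X_{t+1}$ has conditional density $1+\kappa\,w(\Lambda_tx_t)\,w(\Lambda_{t+1}u)$.

**Lemma 3.** *We have $P^{s,f}\in\mathcal D_\gamma$ and $\mathbb E[w(X_T)\,|\,X_{1:s}]=(\kappa/2)^{T-s}f(X_{1:s})$.*

*Proof.* Integrating the difference of distribution functions shows that the densities $1+v\,w(\Lambda u)$ and $1+v'w(\Lambda u)$ are at distance at most $|v-v'|/(2\pi\Lambda)$. All transitions therefore have Lipschitz constant at most $\kappa\gamma$. The density bounds follow from the choice of $\kappa$. The formula follows by iterating $\int_0^1w(\Lambda u)\,(1+v\,w(\Lambda u))\,\mathrm du=v/2$. ∎

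## 3. Convolution and other smoothing operations

**Definition 2.** A *smoother* is a Markov kernel $K$ from $[0,1]^T$ to $\mathbb R^T$ such that, for every $t$, the law of the first $t$ coordinates under $K(x,\cdot)$ depends only on $x_{1:t}$. It may depend on $n$ and $\gamma$, but not on the sample. The associated estimator is
$$\hat P_nK:=\frac1n\sum_{i=1}^nK(\xi^i,\cdot),$$
equipped with its natural filtration.

Convolution with any probability measure on $\mathbb R^T$ is a smoother, so arbitrary nonnegative kernels and bandwidth matrices are included. The rounding of [3] is a smoother too, also with a different grid at each stage.

**Theorem 1** (the threshold for smoothing).

(i) *If a sequence of smoothers satisfies $\sup_{P\in\mathcal D_\gamma}\mathbb E\,\mathsf{dl}(P,\hat P_nK)\to0$, then*
$$n/\gamma^{T(T-1)/2}\to\infty.\tag{5}$$

(ii) *Suppose that (5) holds, and let $k$ be a bounded probability density on $[-1,1]$. Then convolution with the product kernel built from $k$, with suitable bandwidths $h_1,\dots,h_T$, satisfies $\sup_{P\in\mathcal L_\gamma}\mathbb E\,\mathsf{dl}(P,\hat P_nK)\to0$.*

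*Proof.* Draw $I$ uniformly from $\{1,\dots,n\}$, and then draw $Y$ from $K(\xi^I,\cdot)$. Given the sample, $Y$ has law $\hat P_nK$. Let $\mathcal G_s$ be generated by the sample and $Y_{1:s}$, and put
$$p_i^s:=\Pr(I=i\,|\,\mathcal G_s),\qquad V_s:=\mathbb E\sum_i(p_i^s)^2.$$

By Definition 2, the weights $p_i^s$ are functions of $Y_{1:s}$ and the first $s$ stages of the sample. Conditionally on these variables, the $n$ paths continue independently with their true transitions. For $|\psi|\le1$ and $\psi_s(x):=\mathbb E[\psi(X)|X_{1:s}=x_{1:s}]$ it follows that
$$\mathbb E\Big(\sum_ip_i^s\,(\psi-\psi_s)(\xi^i)\Big)^2=\mathbb E\sum_i(p_i^s)^2\operatorname{var}\big(\psi(\xi^i)\,|\,\xi^i_{1:s}\big)\le V_s.\tag{6}$$

*Proof of* (i). Write $\mathbb E_0$ for expectation when $P$ is the uniform law $P^0$. By (4), $\mathbb E\,\Phi_{s,q}(\hat P_nK)-\Phi_{s,q}(P)\to0$ uniformly on $\mathcal D_\gamma$.

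*Step 1: the last coordinate is preserved.* Take $s=T$. The law $P^0$ gives $\mathbb E_0w(Y_T)\to0$ and $\mathbb E_0w(Y_T)^2\to1/2$. The law with density $1+w(x_T)/2$ gives
$$\mathbb E_0\big[(1+w(\xi_T^I)/2)\,w(Y_T)\big]\to1/4.$$
Together these imply $\mathbb E_0(w(Y_T)-w(\xi^I_T))^2\to0$. The same holds uniformly on $\mathcal D_\gamma$, because the densities are at most $2$. Consequently, uniformly on $\mathcal D_\gamma$,
$$\mathbb E\Big(\sum_ip_i^s\,w(\xi_T^i)\Big)^2-\Phi_{s,2}(P)\to0.\tag{7}$$

*Step 2: the index $I$ remains hidden.* For $P=P^0$ and $s<T$ we have $\Phi_{s,2}(P)=0$, and by (6) the first term in (7) equals $V_s/2$. Thus $V_s\to0$. The quantity $V_s$ is the same for every $P$ whose first $s$ coordinates are uniform.

*Step 3: fine positions are revealed.* Fix $s<T$ and divide $[0,1]$ into $\Lambda_s$ equal intervals. For signs $\omega_j=\pm1$, let $f(x):=\omega_j|\sin\pi\Lambda_sx_s|$ when $x_s$ lies in the $j$th interval. Apply (6), (7), and Lemma 3 to $P^{s,f}$. Uniformly in the signs, we obtain
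$$\mathbb E\Big(\sum_ip_i^sf(\xi^i)\Big)^2\to\frac12=\mathbb Ef(\xi^I)^2.$$
These expectations involve only the first $s$ stages, so they are the same under $P^0$. Hence $\mathbb E_0\operatorname{var}(f(\xi^I)|\mathcal G_s)\to0$, and this remains true with the larger sigma algebra $\mathcal G_{T-1}$.

From now on $P=P^0$. Let $J$ be a conditionally independent copy of $I$ given $\mathcal G_{T-1}$. Then $\mathbb E_0(f(\xi^I)-f(\xi^J))^2\to0$ uniformly in the signs. Averaging over independent fair signs gives
$$\mathbb E_0\big[\sin^2(\pi\Lambda_s\xi_s^I)\,\mathbf 1\{\xi_s^I,\xi_s^J\text{ lie in different intervals}\}\big]\to0.$$
The first factor has a fixed distribution without an atom at zero. So the two points lie in the same interval with probability tending to one.

*Step 4: counting.* The intervals for $s=1,\dots,T-1$ form $\Pi:=\Lambda_1\cdots\Lambda_{T-1}=\gamma^{T(T-1)/2}$ boxes of equal volume. By Step 3, $\xi^I$ and $\xi^J$ share a box with probability tending to one. For fixed $D$, the probability that they share a box containing at most $D$ paths is at most $DV_{T-1}$, by the Cauchy–Schwarz inequality. This tends to zero by Step 2. The number of paths in the box of $\xi^I$ therefore tends to infinity in probability. Its mean is $1+(n-1)/\Pi$, which proves (5).

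*Proof of* (ii). Put $\eta:=(\Pi/n)^{1/T}\to0$ and $h_t:=\eta/\Lambda_t$. We may assume $\eta\le1$. Let $k_h$ be the density of the noise in the first $t$ stages, where $1\le t<T$. Since $\sum_i(p_i^t)^2\le\max_ip_i^t$,
$$V_t\le\frac1n\,\mathbb E\int_{[-1,2]^t}\max_ik_h(y-\xi^i_{1:t})\,\mathrm dy\le\frac{(3\|k\|_\infty)^t}{nh_1\cdots h_t}\le C\eta.$$
Also $V_0=1/n\le\eta$.

Project the values of $Y$ to $[0,1]$ while keeping its filtration. This costs at most $T\eta$ in nested distance. Denote the projected process by $\bar Y$ and its conditional nested distributions by $\tilde\nu_t$. We claim that
$$\mathbb E\big|F(\tilde\nu_t)-F(\nu_t(\xi^I_{1:t}))\big|\le C\sqrt\eta\qquad(F\in\mathcal F_t).$$

We use backward induction, and it suffices to treat a factor (3). We have $U(\tilde\nu_t)=\mathbb E[\bar Y_{t+1}^jF'(\tilde\nu_{t+1})|\mathcal G_t]$. By induction, this is within $C\sqrt\eta$ in mean of $\sum_ip_i^t\psi(\xi^i)$, where $\psi(x):=x_{t+1}^jF'(\nu_{t+1}(x_{1:t+1}))$. By (6) we may replace $\psi$ by $\psi_t=U\circ\nu_t$ at the same cost. Every $i$ with $p_i^t>0$ satisfies $\|\xi^i_{1:t}-\xi^I_{1:t}\|\le2t\eta/\Lambda_t$, so Lemma 1 completes the induction. The case $t=0$ and Lemma 2 give the assertion. ∎

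## 4. The sample size needed by an arbitrary estimator

**Theorem 2** (the threshold for consistency). *We have $\mathcal R_n(\mathcal D_\gamma)\to0$ if and only if*
$$\liminf\frac{\log n}{\log\gamma}\ge\Big\lfloor\frac{T^2}4\Big\rfloor.\tag{8}$$

*Proof of necessity.* If (8) fails, then $n\le N^{1-\delta}$ along a subsequence, for some $\delta>0$. Choose an integer $q\ge1$ with $\delta(q+1)>1$. Let $B$ be binomial with parameters $q+1$ and $1/2$. Let $\mu_0$ and $\mu_1$ be the laws of $B/(q+1)$ conditioned on $B$ being even and odd, respectively. A difference of order $q+1$ annihilates polynomials of degree at most $q$, but not those of degree $q+1$. The two laws therefore have equal moments up to order $q$ and different moments of order $q+1$.

Take $s=\lfloor T/2\rfloor$, and divide $[0,1]^s$ into $N$ cubes of side $1/\Lambda_s$. On the cube $a$ set
$$f(x):=\omega_a\prod_{r\le s}|\sin\pi\Lambda_sx_r|,$$
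where the $\omega_a$ are independent with law $\mu_0$, or independent with law $\mu_1$. Sample from $P^{s,f}$.

The likelihood is a product over cubes. The factor belonging to $a$ is a polynomial in $\omega_a$ whose degree is at most the number of paths in $a$. The two averaged likelihoods thus agree unless some cube contains more than $q$ paths. Under either prior this event has probability at most $n^{q+1}/N^q\to0$.

By Lemma 3, $\Phi_{s,q+1}(P^{s,f})$ is a positive constant, independent of $\gamma$, times $N^{-1}\sum_a\omega_a^{q+1}$. It converges in probability to different limits under the two priors. By (4), a consistent estimator would distinguish the priors, which is impossible.

*Proof of sufficiency.* Fix $F\in\mathcal F_0$ and integers $b,q\ge1$. We construct an estimate $\hat F$ of $F(\nu_0)$ with mean error at most
$$C\big(1/b+(3/4)^q\big)+o(1),\tag{9}$$
uniformly on $\mathcal D_\gamma$, where $C$ does not depend on $b$ or $q$. This suffices. Indeed, take the finitely many functions of Lemma 2, and choose from a sufficiently fine finite net of $\mathcal M_0$ the tree that best fits their estimates. For large $b$ and $q$, Markov's inequality then gives $\limsup\mathcal R_n(\mathcal D_\gamma)\le2\varepsilon$.

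Suppose the recursive description of $F$ contains $S$ factors, counted with multiplicity. Give each its own independent batch of paths, of Poisson size with mean $m:=n/(2S)$. The total exceeds $n$ with probability $o(1)$. We may ignore this event, since the final estimate can be truncated to $[0,1]$.

For $a\in\mathcal A_t$, $t<T$, let $p_a:=P(X_{1:t}\in a)$, and let $n_a$ count the paths of a given batch in $a$. The counts are independent Poisson variables. Their means satisfy $mp_a\in[\lambda/4,\lambda]$, where $\lambda:=2m/|\mathcal A_t|$. Define the weights
$$r(0):=1,\qquad r(l):=q(q-1)\cdots(q-l+1)\,(-1/\lambda)^l.$$
They vanish for $l>q$. By (2) and (8) we have $1/\lambda\le n^{o(1)}$, so $|r(l)|\le n^{o(1)}$. Moreover,
$$\varphi_a:=\mathbb E\,r(n_a)=e^{-mp_a}\Big(1-\frac{mp_a}\lambda\Big)^q\in\big[0,(3/4)^q\big].$$

We define estimates on cubes backward in time. The function $1$ is estimated by $1$, and a product by the product of the estimates. For a factor (3), set $\hat U(a):=0$ if $n_a=0$, and otherwise
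$$\hat U(a):=\frac{1-r(n_a)}{n_a}\sum_{i:\ \xi^i_{1:t}\in a}(\xi^i_{t+1})^j\,\hat F'(A^i_{t+1}).$$
Here the sum runs over the batch of $U$, and $A^i_{t+1}\in\mathcal A_{t+1}$ is the cube containing $\xi^i_{1:t+1}$.

We claim that each function $G\in\mathcal F_t$ occurring in this recursion satisfies

- (a) $|\hat G(a)|\le n^{o(1)}$ and $|\mathbb E\hat G(a)|\le1$;
- (b) $|\mathbb E\hat G(a)-G(\nu_t(x))|\le C(1/b+(3/4)^q)$ for all $x\in a$;
- (c) $\sum_{a,a'}p_ap_{a'}\,|\operatorname{cov}(\hat G(a),\hat G(a'))|\le n^{-1+o(1)}$.

These properties pass to products of independent estimates, by telescoping. It remains to pass from $F'$ to $U$.

Conditionally on $\hat F'$, the variables $\hat U(a)$ are independent, with means $(1-\varphi_a)W_a$, where
$$W_a:=\sum_{e\in\mathcal A_{t+1}}c_{ae}\hat F'(e),\qquad c_{ae}:=\mathbb E\big[X_{t+1}^j\mathbf 1\{X_{1:t+1}\in e\}\,\big|\,X_{1:t}\in a\big].$$
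This gives (a), and together with (2) it gives (b).

If $n_a>q$, then $\hat U(a)$ is an ordinary average with mean $W_a$. If $n_a\le q$, we use the bound in (a). The conditional variance of $\hat U(a)$ is therefore at most
$$n^{o(1)}\,\mathbb E\frac1{n_a+1}\le\frac{n^{o(1)}}{mp_a}.$$
These variances contribute at most $n^{o(1)}/m$ to (c). Since $\sum_ap_ac_{ae}\le P(X_{1:t+1}\in e)$, the covariances of the conditional means contribute at most the sum (c) for $F'$. This proves the claim.

At $t=0$ there is only one cell, and (b) and (c) yield (9). ∎

*Remark 1.* Condition (8) allows $n=o(N)$. In that case almost all of the $N$ cubes at the middle stage contain no observation. With independent signs $\omega_a$ in the construction above, the conditional law of $X_T$ given $X_{1:s}$ cannot be estimated on those cubes. Consistency in nested distance thus does not require consistent estimates of all conditional laws.

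## 5. The exact rate of convergence

Write $\log_j$ and $\exp_j$ for the $j$-fold iterates of the logarithm and the exponential. Define
$$e_t:=t(T-t+1)-1,\qquad\ell_t:=\frac1{\log_{T-t}\gamma}\quad(t<T),\qquad\ell_T:=1,$$
and
$$\varepsilon_t:=\min\Big\{\ell_t,\ \Big(\frac{\ell_t\,\gamma^{e_t}}n\Big)^{1/(t+1)}\Big\},\qquad\varepsilon:=\max_{1\le t\le T}\varepsilon_t.$$
Note that $\gamma^{e_t}=\Lambda_{t-1}^{t-1}\Lambda_t$.

**Theorem 3** (the minimax error). *For every $\delta>0$ there are $c,C,\gamma_0$, depending only on $T$ and $\delta$, such that*
$$c\,\varepsilon\le\mathcal R_n(\mathcal D_\gamma)\le\mathcal R_n(\mathcal L_\gamma)\le C\,\varepsilon$$
*whenever $\gamma\ge\gamma_0$ and $n\ge\gamma^{\lfloor T^2/4\rfloor+\delta}$. Algorithm 1 with $b=\lceil1/\varepsilon\rceil$ attains the upper bound.*

The level $\ell_t$ has the following meaning. At this accuracy, the space of futures after stage $t$ first has room to give each of $\Lambda_t$ positions a distinguishable future. To do better, an estimator must learn the transition to stage $t$ in full, and that transition has about $\gamma^{e_t}$ parameters.

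In the proof we assume that $\delta\le1$ and that $\gamma$ is large. In particular, $1/\log\gamma\le\ell_t\le1$.

### 5.1. A lattice that forgets

---

**Algorithm 1.** Generation of a scenario lattice from sample paths.

- **Nodes.** The nodes at stage $t$ are the cubes of $\mathcal A_t$ visited by the sample. The value of a node is the last coordinate of its center.
- **Transitions.** The probability of moving from $a\in\mathcal A_{t-1}$ to $a'\in\mathcal A_t$ is the fraction of the paths through $a$ that pass through $a'$.
- **Output.** Unfold the lattice into a tree.

---

The cubes grow by the factor $\gamma$ at each stage, so different histories merge.

We need two facts on covering numbers. First, let $\hat\mu$ be the empirical measure of $m$ independent draws from $\mu$. Suppose that $\mu$ is supported by a compact set of diameter at most $T$ that can be covered by $H(u)$ balls of radius $u$. Then, by [5, Theorem 1.1],
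$$\mathbb E\,\mathsf d(\hat\mu,\mu)\le C\Big(\eta+m^{-1/2}\int_\eta^T\sqrt{H(u)}\,\mathrm du\Big)\qquad(0\le\eta\le T).\tag{10}$$
The second fact is proved in Appendix A (cf. [10] for measures on spaces of measures).

**Lemma 4.** *For $t<T$ and $0<u\le T$, the space $\mathcal Z_t$ can be covered by $\exp_{T-t}(C/u)$ balls of radius $u$.*

*Proof of the upper bound in Theorem 3.* Let $\hat\nu_t(a)$ be the nested distribution of the lattice after the node $a$. Let $A_t^i$ be the cube visited by $\xi^i$ at stage $t$, and put
$$E_t:=\frac1n\sum_i\mathsf d\big(\hat\nu_t(A_t^i),\nu_t(\xi^i_{1:t})\big).$$
Then $E_T=0$, and $E_0$ is the error to be bounded.

For $a\in\mathcal A_{t-1}$ with center $x^a$, let $\mu_a$ be the law of $z_t(x^a,X_t)$ given $X_{1:t-1}\in a$. Let $\hat\mu_a$ be its empirical version, based on the $n_a$ paths through $a$. By Lemma 1 and (2), $\mu_a$ is within $C/b$ of $\nu_{t-1}(x)$ for every $x\in a$. Coupling $\hat\nu_{t-1}(a)$ with $\hat\mu_a$ path by path gives
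$$E_{t-1}\le E_t+\frac Cb+S_t,\qquad S_t:=\sum_a\frac{n_a}n\,\mathsf d(\hat\mu_a,\mu_a).\tag{11}$$

The measure $\mu_a$ is supported by a curve of length at most $C\Lambda_t$, so $H(u)\le C\Lambda_t/u$. For $t<T$, Lemma 4 also provides a constant $C_1$ such that $H(u)\le\gamma^{\delta/2}$ for $u\ge C_1\ell_t$. Splitting the integral at $C_1\ell_t$ gives
$$\int_0^T\sqrt{H(u)}\,\mathrm du\le C\sqrt{\ell_t\Lambda_t}+T\gamma^{1/4}\le C\sqrt{\ell_t\Lambda_t}.$$
The final bound holds for $t=T$ as well.

Apply (10) conditionally on the counts, once with $\eta=0$ and once with $\eta=C_1\ell_t$. Since $\sum_a\sqrt{n_a}/n\le\sqrt{|\mathcal A_{t-1}|/n}$, we find
$$\mathbb ES_t\le C\min\Big\{\Big(\frac{\ell_t\gamma^{e_t}b^{t-1}}n\Big)^{1/2},\ \ \ell_t+b^{T/2}\gamma^{-\delta/4}\Big\}.$$
For $t=T$ the second bound is trivial.

If $\varepsilon_t<\ell_t$, the first expression equals $(\varepsilon_t^{t+1}b^{t-1})^{1/2}\le C\varepsilon$. If $\varepsilon_t=\ell_t$, then $b\le2\log\gamma$, and the second expression is at most $C\ell_t\le C\varepsilon$. Summing (11) over $t$ completes the proof. ∎

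### 5.2. Processes that label their own states

Let $Q$ be a multiple of $R$ and let $\sigma\in[-1,1]^R$. Number the $Q$ periods of $\sin2\pi Qu$ in $[0,1]$ cyclically by $j=1,\dots,R$. Set $g_\sigma^Q(u):=\sigma_j\sin2\pi Qu$ on the periods numbered $j$. Then $1+g^Q_\sigma$ is a continuous density, and integrating the difference of distribution functions gives
$$\mathsf d\big(1+g_\sigma^Q,\,1+g_{\sigma'}^Q\big)=\frac{\|\sigma-\sigma'\|_1}{2\pi RQ}.\tag{12}$$

We also use the Gilbert–Varshamov bound (cf. [16]). There are at least $e^{R/8}$ *codewords* in $\{-1,1\}^R$ such that any two differ in at least $R/4$ coordinates. This follows by greedy selection and Hoeffding's inequality.

Fix $t<T$. Let $R_t=Q_t$ be the least power of two that is at least $\Lambda_t/\ell_t$. For $t<s\le T$, let $R_s$ be the least power of two that is at least $8\log(2R_{s-1})$. Let $Q_s$ be the least power of two that is at least $\Lambda_sR_T$. Then
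$$R_s\asymp\log_{s-t}\gamma\quad(s>t),\qquad Q_T=R_T\asymp1/\ell_t,\qquad Q_s\asymp\Lambda_s/\ell_t,$$
with constants depending only on $T$. For large $\gamma$, each $R_s$ divides $Q_s$.

At stage $s\ge t$, the *label* of $u\in[0,1]$ is the pair $(j,\pm)$. Here $j\in\{1,\dots,R_s\}$ is the number of the period containing $u$, and the sign is $+$ in the first half of the period and $-$ in the second. We call $u$ a *core point* if $|\sin2\pi Q_su|\ge1/2$.

For $t\le s<T$, assign distinct codewords of length $R_{s+1}$ to the $2R_s$ labels, and put
$$\sigma_s(u):=\kappa\,|\sin2\pi Q_su|\cdot(\text{codeword of the label of }u).$$
Given the past, let $X_{s+1}$ have density $1+g^{Q_{s+1}}_{\sigma_s(X_s)}$. The map $\sigma_s$ vanishes wherever the label changes, so it has Lipschitz constant $2\pi\kappa Q_s$ in the maximum norm. By (12), the transition has constant at most $\kappa Q_s/Q_{s+1}$, which is at most $\gamma$ if $\kappa$ is small. For $s\ge t$, the map $z_s$ now depends only on $x_s$.

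**Lemma 5.** *For $t\le s\le T$ the following hold.*

(i) *If $u$ is a core point and $u'$ has a different label, then $\mathsf d(z_s(u),z_s(u'))\ge c\ell_t$.*

(ii) *The images of the densities $1+g^{Q_s}_\sigma$ and $1+g^{Q_s}_{\sigma'}$ under $z_s$ are at distance at least $c\ell_t\|\sigma-\sigma'\|_1/R_s$.*

*Proof.* Statement (i) holds for $s=T$, because $|u-u'|\ge1/(12R_T)$.

Assume (i) at stage $s$, with lower bound $\rho$. Let $B$ be the set of points whose label $(j,\pm)$ satisfies $\pm(\sigma_j-\sigma_j')>0$, and let $B^\circ$ be the set of its core points. The function $(\rho-\mathsf d(z,z_s(B^\circ)))_+$ is nonnegative and 1-Lipschitz in $z$. At $z=z_s(u)$ it equals $\rho$ if $u\in B^\circ$, and by (i) it vanishes if $u\notin B$. The difference of the two densities is nonnegative on $B$. Hence the distance in (ii) is at least
$$\rho\int_{B^\circ}\big(g^{Q_s}_\sigma-g^{Q_s}_{\sigma'}\big)\,\mathrm du\ge\frac{\rho\,\|\sigma-\sigma'\|_1}{6R_s}.$$

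Finally, (ii) at stage $s+1$ implies (i) at stage $s$. Indeed, $\sigma_s(u)$ and $\sigma_s(u')$ differ by at least $\kappa/2$ in at least a quarter of their coordinates. ∎

*Proof of the lower bound in Theorem 3.* We show that $\mathcal R_n(\mathcal D_\gamma)\ge c\varepsilon_t$ for each $t$. Put
$$Q:=\lceil\Lambda_{t-1}/\varepsilon_t\rceil,\qquad\theta:=\kappa\varepsilon_t/\ell_t\le\kappa,\qquad\beta(x):=\prod_{r<t}|\sin\pi Qx_r|.$$
Let $X_{1:t-1}$ be uniform, and divide $[0,1]^{t-1}$ into cubes of side $1/Q$. For $t=1$ there is one cell and $\beta=1$. In each cube, the points with $\beta(x)\ge2^{-T}$ make up at least the fraction $(2/3)^T$ of the volume.

The transition to stage $t$ will depend on independent fair signs $\omega$. Draw $\omega$, then the sample from the resulting law $P_\omega$, and then an independent draw $\omega'$ from the posterior. Both $\omega$ and $\omega'$ have the same joint law with the sample. The triangle inequality therefore gives
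$$\mathbb E\,\mathsf{dl}(P_\omega,P_{\omega'})\le2\,\mathcal R_n(\mathcal D_\gamma).\tag{13}$$

Call a cube $a$ *isolated* if
$$\mathsf d\big(\nu^\omega_{t-1}(x),\nu^{\omega'}_{t-1}(x')\big)\ge c\varepsilon_t$$
for all $x\in a$ with $\beta(x)\ge2^{-T}$ and all $x'$ with $\|x-x'\|\le\varepsilon_t$. By (1) and (13), it suffices to show that each cube is isolated with probability at least $1/4$.

*Case $t<T$.* Attach a sign vector $\omega_a\in\{-1,1\}^{R_t}$ to each cube. Given $X_{1:t-1}=x\in a$, let $X_t$ have density $1+g^{R_t}_{\theta\beta(x)\omega_a}$. The later stages are those constructed above. By (12), this transition has Lipschitz constant at most $\theta Q/(2R_t)\le\kappa\gamma$. Thus $P_\omega\in\mathcal D_\gamma$.

The likelihood of each path involves only one sign, so the signs are independent under the posterior. Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most
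$$\frac{8n\theta^2}{Q^{t-1}R_t}\le\frac{8\kappa^2n\,\varepsilon_t^{t+1}}{\ell_t\,\gamma^{e_t}}\le8\kappa^2.\tag{14}$$
By Pinsker's inequality, the posterior mean $\bar\omega$ of any sign satisfies $\mathbb E|\bar\omega|\le2\kappa\le1/8$. Two applications of Markov's inequality show that, with probability at least $1/2$, at least half of the signs of a given cube $a$ have $|\bar\omega|\le1/2$.

Condition on such a sample and on $\omega'$. Each of these signs takes either value with probability at least $1/4$. By Hoeffding's inequality, $\omega_a$ differs from any given vector in at least $R_t/16$ coordinates, except with probability $e^{-R_t/128}$. At most $\gamma^C$ cubes $a'$ lie within distance $\varepsilon_t$ of $a$, and $R_t\ge\gamma$. Hence, with conditional probability at least $1/2$, the vector $\omega_a$ differs in this way from all the corresponding vectors $\omega'_{a'}$.

On this event, the points $x\in a$ and $x'\in a'$ in the definition of isolation satisfy
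$$\|\beta(x)\omega_a-\beta(x')\omega'_{a'}\|_1\ge2^{-T}R_t/16.$$
Lemma 5(ii) gives a distance of at least $c\ell_t\theta=c\kappa\varepsilon_t$, so $a$ is isolated.

*Case $t=T$.* Since $e_T=T-1\le\lfloor T^2/4\rfloor$, we have $\varepsilon_T\le\gamma^{-\delta/(T+1)}$. Put $R:=\lceil8T\log4\gamma\rceil$. Assign to each cube a codeword $v_a$ of length $R$ that encodes its multi-index modulo $4\gamma$. Distinct cubes within distance $\varepsilon_T$ then have distinct codewords.

Attach one sign $\omega_a$ to each cube. Given $X_{1:T-1}=x\in a$, let $X_T$ have density
$$1+\theta\beta(x)\cdot\begin{cases}\omega_a\sin4\pi u,&u\le1/2,\\ R\,g^R_{v_a}(2u-1),&u\ge1/2.\end{cases}$$
For large $\gamma$ we have $\theta R\le\kappa$. By (12), applied to each half of the interval, the transitions at $x\in a$ under $\omega$ and at $x'\in a'$ under $\omega'$ are at distance
$$\frac\theta{8\pi}\Big(|\beta(x)\omega_a-\beta(x')\omega'_{a'}|+\frac1R\|\beta(x)v_a-\beta(x')v_{a'}\|_1\Big).$$
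Taking $\omega'=\omega$ shows that the Lipschitz constant is at most $\theta Q/4\le\gamma$, so $P_\omega\in\mathcal D_\gamma$.

The same formula shows that $a$ is isolated whenever $\omega_a\ne\omega'_a$. One uses the first term if $a'=a$ and the second term otherwise. The bound (14) holds with $R_t$ replaced by $1$. Therefore
$$\Pr(\omega_a\ne\omega_a')=\tfrac12\,\mathbb E(1-\bar\omega^2)\ge1/4.\qquad∎$$

### 5.3. The regimes

**Corollary 1.** *Let $n=\lceil\gamma^\alpha\rceil$ with $\alpha$ fixed, and let $\gamma\to\infty$.*

(i) *If $\lfloor T^2/4\rfloor<\alpha\le\lfloor(T+1)^2/4\rfloor-1$, then $\mathcal R_n(\mathcal D_\gamma)\asymp1/\log_{T-t}n$, where $t$ is the smallest stage with $e_t\ge\alpha$.*

(ii) *If $\alpha>\lfloor(T+1)^2/4\rfloor-1$, then $\mathcal R_n(\mathcal D_\gamma)=n^{-\rho+o(1)}$, where*
$$\rho:=\min_t\frac{\alpha-e_t}{\alpha(t+1)}>0.$$

*Proof.* We have $\max_te_t=\lfloor(T+1)^2/4\rfloor-1\ge\lfloor T^2/4\rfloor\ge e_T$. If $e_t\ge\alpha$, then $\varepsilon_t\asymp\ell_t$. If $e_t<\alpha$, then $\varepsilon_t=\gamma^{-(\alpha-e_t)/(t+1)+o(1)}$. For $t<T$ the levels $\ell_t$ decrease in $t$. Now apply Theorem 3. ∎

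*Example 1.* For $T=5$ we have $(e_1,\dots,e_5)=(4,7,8,7,4)$. The three theorems give the following picture on $\mathcal D_\gamma$.

| Exponent in $n=\lceil\gamma^\alpha\rceil$ | Minimax error | Consistent smoother exists |
|---|---|---|
| $\alpha<6$ | does not tend to zero | no |
| $\alpha=6$ | tends to zero | no |
| $6<\alpha\le7$ | $\asymp1/\log\log\log n$ | no |
| $7<\alpha\le8$ | $\asymp1/\log\log n$ | no |
| $8<\alpha\le10$ | a negative power of $n$ | no |
| $\alpha>10$ | a negative power of $n$ | yes |

For every $T\ge4$ we have $\max_te_t<T(T-1)/2$. There are then sample sizes at which Algorithm 1 converges polynomially while no smoother is uniformly consistent.

## 6. Summary

For scalar stages and a fixed horizon, the convergence theorem of [14] holds uniformly, with suitable kernels and bandwidths, for Lipschitz constants $\gamma=o(n^{2/(T(T-1))})$. No smoother in the sense of Definition 2 does better. General estimators reach the exponent $1/\lfloor T^2/4\rfloor$, and none exceeds it. The improvement comes from choosing the resolution of a coordinate according to the stage that is being predicted.

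Our constants depend on $T$, and we have not determined the rate at the critical exponent itself. Theorem 1(i) does not cover signed kernels or bandwidths selected from the data. The lower bounds of Theorems 2 and 3 apply to every estimator of a process.

## Appendix A. Proofs

*Proof of Lemma 2.* The range and the Lipschitz property follow by backward induction and the Kantorovich–Rubinstein theorem.

Suppose that $\mathcal F_{t+1}$ separates the points of $\mathcal M_{t+1}$. The linear span of the functions $u^jF'(\nu')$ is then an algebra that contains the constants and separates the points of $\mathcal Z_{t+1}$. By the Stone–Weierstrass theorem it is dense in the continuous functions. Hence the factors (3) separate the points of $\mathcal M_t$.

It follows that the open sets $\{(\nu,\nu'):|F(\nu)-F(\nu')|>\eta\}$, for $F\in\mathcal F_0$ and $\eta>0$, cover the compact set $\{\mathsf d(\nu,\nu')\ge\varepsilon\}$. A finite subcover gives the assertion. ∎

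*Proof of Lemma 4.* Round the distribution function of a measure on $[0,1]$ to a monotone staircase on a grid of mesh $1/J$. There are at most $4^J$ such staircases, and the Wasserstein error is at most $2/J$. This proves the assertion for $t=T-1$.

Next suppose that $\mathcal Z_t$ has a $u$-net of $H$ points. Move each measure to this net, and approximate its weights within $u/T$ in the $\ell^1$ norm. This gives a $2u$-net of $\mathcal M_{t-1}$ with at most $(C/u)^H$ points. Thus $\mathcal Z_{t-1}$ has a $3u$-net with at most $(C/u)^{H+1}$ points. If $H\le\exp_j(C/u)$ with $j\ge1$, this number is at most $\exp_{j+1}(C'/u)$ for a suitable $C'$. Backward induction completes the proof. ∎
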